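\documentclass{article}
\usepackage{amsmath, fullpage, amssymb, amsthm, amsfonts}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\lam}{\bar\lambda}
\newcommand{\sW}{\mathsf W}
\newcommand{\sO}{\mathsf O}
\newcommand{\sZ}{\mathsf Z}
\newcommand{\cB}{\mathcal B}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cT}{\mathcal T}
\renewcommand{\epsilon}{\varepsilon}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{A spectral gap suffices for polynomial-time tensor completion}
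\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The error of deterministic tensor completion is controlled by the spectral gap of the sampling hypergraph.
On a general hypergraph, however, the estimators behind this fact have no known efficient implementation.
Here we show that the spectral gap also makes the problem tractable.
Let $\lam$ be the normalized Friedman--Wigderson second eigenvalue of an arbitrary pattern in $[n]^t$.
For fixed order $t$, rank $r$ and $\delta>0$, a deterministic polynomial-time algorithm completes every bounded rank-$r$ tensor with mean squared error $O(n^{\delta}\lam^2+\zeta^2)$, where $\zeta^2$ is the mean square of an arbitrary perturbation of the data.
No estimator can guarantee an error of smaller order than $\lam^2$, and the earlier bound, obtained by atomic norm minimization, was $O(\lam)$.
We assume nothing about degrees, links, unfoldings or condition numbers, and we need no certificate of expansion.
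The method also gives efficient Poisson tensor regression, and a polynomial-time approximation scheme for constraint satisfaction, on every hypergraph with $\lam\le n^{-\delta}$.
Its main step uses spatial coupling to split the leaves of a hypertree into two sets, neither of which reveals much about the root.
The exponents in our running times are very large.
\end{abstract}

\section{Introduction}

Data arrays are often measured at positions that nobody chose at random.
To fill in such an array, one would like a property of the positions alone which guarantees two things: that the missing entries are approximately determined, and that they can be computed.
For low-rank matrices, a spectral gap in the graph of observed entries provides both \cite{heiman}.

Let $T$ be an $n\times\cdots\times n$ tensor of order $t$, observed on a nonempty set $E\subseteq[n]^t$.
We regard $E$ as the edge set of a $t$-uniform, $t$-partite hypergraph $H$ with adjacency tensor $T_H$.
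The second eigenvalue of Friedman and Wigderson \cite{fw} and its normalized version are
\begin{equation}\label{eq:lam}
\lambda_2(H)=\Big\|T_H-\frac{|E|}{n^t}J\Big\|,\qquad \lam=\frac{n^{t/2}\lambda_2(H)}{|E|},
\end{equation}
where $J$ is the all-ones tensor and $\|\cdot\|$ is the tensor spectral norm.
For $t\ge3$, a random pattern has $\lam=o(1)$ exactly when $|E|\gg n^{t/2}$ \cite{lucca,zhouzhu}.
Up to logarithms, this is also where polynomial-time completion from random entries is known to work, and it is the conjectured computational threshold for the noisy problem \cite{barak,montanari}.
Those analyses use the randomness of the pattern to control auxiliary matrices, and do not apply to a pattern that is merely known to have a gap.
Specially designed patterns can be much sparser \cite{wedge}, but they require control over the measurements.

Our starting point is the work of Harris and Zhu \cite{harriszhu} and of Harris, L\'opez, Read and Zhu \cite{hlrz}.
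By \cite[Theorem 2.4]{hlrz}, on any pattern the interpolant of least atomic norm satisfies
\begin{equation}\label{eq:old}
\frac1{n^t}\|\hat T-T\|_F^2\le 2^{t+2}\,\lam\,\|T\|_\pm^2 .
\end{equation}
The authors of \cite{hlrz} list inefficiency as a limitation and expect their optimization problems to be NP-hard.
It is not clear how to relax these problems.
Tensor spectral norms are NP-hard to compute \cite{hillar}, and a small $\lam$ need not be visible in any unfolding.
For instance, if $t=3$ and $|E|\ll n^2$, a single row shows that every unfolding has normalized second eigenvalue at least of order $n/\sqrt{|E|}\gg1$.

The same obstacle appears in constraint satisfaction.
Approximation schemes on sparse hypergraphs are known under conditions on an unfolding \cite{ccf}, for high-dimensional expanders and splittable hypergraphs \cite{ajt,jst}, for random hypergraphs \cite{dorsi}, and for hypergraphs whose expansion has a sum-of-squares certificate \cite{amx}.
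Refutation is possible on arbitrary hypergraphs with enough edges if the signs are partly random \cite{gkm}.
To our knowledge, no polynomial-time approximation scheme or completion guarantee was known for $t\ge3$ from the Friedman--Wigderson gap alone.

Our main result is that a polynomially small $\lam$ is enough.
For fixed order, rank and $\delta>0$, we attain mean squared error $O(n^\delta\lam^2)$ in deterministic polynomial time, on every pattern and stably under adversarial noise (Theorem~\ref{thm:main}).
This is within a factor $n^\delta$ of the best guarantee in terms of $\lam$ that is possible with unlimited computation.
We also treat tensors of bounded atomic norm, Poisson counts and constraint satisfaction problems.
Notation and computational conventions are collected in App.~\ref{sec:notation}.

\section{Theoretical results}

\subsection{Properties of spread measures}

Fix $t\ge2$, and let $\mu$ be the uniform distribution on $E$.
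Write $\av$ for the uniform average over all indices and $\|f\|_2^2=\av f^2$.
By \eqref{eq:lam},
\begin{equation}\label{eq:mixing}
\Big|\langle\mu,f_1\circ\cdots\circ f_t\rangle-\prod_i\av f_i\Big|\le\lam\prod_i\|f_i\|_2 .
\end{equation}
We will reweight the edges repeatedly, so we work with a one-sided version of \eqref{eq:mixing} that survives reweighting.

\begin{definition}\label{def:spread}
Let $K\ge1$ and $0<\delta\le1$.
A nonnegative tensor $\nu$ is \textbf{$(K,\delta)$-spread} if there are probability vectors $\pi_1,\dots,\pi_t$ such that, for all nonnegative $f_1,\dots,f_t\in\R^n$,
\begin{equation}\label{eq:spread}
\langle\nu,f_1\circ\cdots\circ f_t\rangle\le K\Big(\prod_i\|f_i\|_{L^1(\pi_i)}+n^{-\delta}\prod_i\|f_i\|_{L^2(\pi_i)}\Big).
\end{equation}
\end{definition}

If $\lam\le n^{-\delta}$, then $\mu$ is $(1,\delta)$-spread.

A \textbf{hypertree} $\tau$ has a root $o$ of mode $1$, which is not a leaf.
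Each vertex $v$ has a mode $i(v)\in[t]$.
It is either a leaf or has one \emph{lower edge}, consisting of $v$ and $t-1$ children, one of each remaining mode.
A probability distribution $\nu$ on $[n]^t$ with marginals $\nu_i$ defines a random labeling $(X_v)$ of $\tau$.
Draw $X_o\sim\nu_1$.
Given $X_v$, draw the labels of its lower edge from $\nu$ conditioned on coordinate $i(v)$ being $X_v$, using fresh randomness.
We denote the law of this labeling by $\nu^\tau$.

The following theorem is the structural fact behind all of our algorithms (proof in App.~\ref{pf:hide}):

\begin{theorem}\label{thm:hide}
There are constants $D=D(t,\delta)$, $\Lambda=\Lambda(t,K)$ and $n_0=n_0(t,\delta,K)$ with the following property.
Let $n\ge n_0$, let $\nu$ be a $(K,\delta)$-spread probability distribution, and let every leaf of $\tau$ have depth greater than $D$.
Then the leaves can be partitioned into sets $A$ and $B$ so that a labeling $x\sim\nu^\tau$ satisfies
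\begin{equation}\label{eq:hide}
\max\big\{\P(X_o=x_o\mid X_A=x_A),\ \P(X_o=x_o\mid X_B=x_B)\big\}\le\Lambda\,\nu_1(x_o)
\end{equation}
with probability at least $1/2$.
\end{theorem}

Thus each part says little about the root, although the two together may determine it.
The reason is that \eqref{eq:spread} makes $\nu$ behave like a code of rate greater than $1/2$.
To exploit this, we attach a branching random walk to $\tau$ and sort the leaves by the side on which the walk exits a long interval.
This is the spatial coupling construction of coding theory, and our analysis adapts the potential function proofs of threshold saturation \cite{kru,kymp}.
The conclusion is a probabilistic analogue of having complexity one in the sense of Green and Tao \cite{greentao}.

Theorem~\ref{thm:hide} supplies the missing matrices.
To each value of the root we attach a matrix, with rows indexed by $x_A$ and columns by $x_B$, and \eqref{eq:hide} bounds its operator norm by $\Lambda$.
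A weighted average of these matrices is therefore approximated by $O(\log n)$ of its terms, whose weights can be guessed.
Guessing on a small sample goes back to \cite{akk}, and was combined with matrix concentration in \cite{bh}.
The outcome is a short list that approximates all contractions of a tensor (proof in App.~\ref{pf:list}):

\begin{theorem}\label{thm:list}
Fix $t,K,\delta$ and $\eta\in(0,1)$.
There is a deterministic polynomial-time algorithm which takes a nonnegative tensor $\nu$ and a tensor $b$ with $|b|_\infty\le1$, and either reports failure or outputs a list $\cL\subset\R^n$ such that
\[
\min_{g\in\cL}\big|(\nu*b)(\cdot,f_2,\dots,f_t)-g\big|_1\le\eta\qquad\text{for all } f_2,\dots,f_t\in[-1,1]^n .
\]
It never fails if $\nu$ is $(K,\delta)$-spread.
\end{theorem}

One consequence is an efficient weak regularity lemma, in the sense of Frieze and Kannan \cite{fk}, for Friedman--Wigderson expanders (proof in App.~\ref{pf:reg}):

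\begin{theorem}\label{thm:reg}
Fix $t,\delta$ and $\epsilon\in(0,1)$.
There is a deterministic polynomial-time algorithm which takes $E$ and $b\in[-1,1]^E$, and either reports failure or outputs a linear combination $h$ of $O(\epsilon^{-2})$ rank-1 sign tensors such that
\[
\big|\E_\mu[b*P]-\av[h*P]\big|\le\epsilon\qquad\text{for every rank-1 sign tensor }P.
\]
It never fails if $\lam\le n^{-\delta}$ and $n\ge n_0(t,\delta,\epsilon)$.
\end{theorem}

\subsection{Deterministic tensor completion}

We state the main result for tensors of multilinear rank at most $r$, which include all tensors of CP-rank at most $r$ (proof in App.~\ref{pf:main}):

\begin{theorem}\label{thm:main}
Fix $t$, $r$ and $\delta>0$.
There are a constant $C$ and a deterministic polynomial-time algorithm with the following guarantee.
Let $E\subseteq[n]^t$ be any nonempty pattern, let $T$ have multilinear rank at most $r$ and $|T|_\infty\le1$, and let $Y\in\R^E$ be arbitrary.
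Given $E$ and $Y$, the algorithm returns $\hat T$ with
\begin{equation}\label{eq:main}
\frac1{n^t}\|\hat T-T\|_F^2\le C\,n^{\delta}\left(\frac{n^{t/2}\lambda_2(H)}{|E|}\right)^{2}+\frac{C}{|E|}\sum_{e\in E}(Y_e-T_e)^2 .
\end{equation}
\end{theorem}

The algorithm is not told $\lambda_2(H)$, and both $T$ and the noise may be chosen after $E$.
If $\lam\le n^{-c}$, we may take $\delta<c$.
For fixed rank, \eqref{eq:main} then improves on \eqref{eq:old} by a power of $n$.

The term $\lam^2$ cannot be improved.
Let $E$ be the complement of a product set $Q$ of density $\alpha\le1/2$.
Bounding the spectral norm by the Frobenius norm gives $\lam^2\le\alpha/(1-\alpha)$.
The rank-1 tensors $\pm1_Q$ both vanish on $E$, so every estimator has mean squared error at least $\alpha\ge\lam^2/2$ on one of them.

If constant accuracy is enough, the rank assumption can be replaced by the atomic norm assumption of \cite{hlrz}, and the noise can be measured in a much weaker norm (proof in App.~\ref{pf:atomic}):

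\begin{theorem}\label{thm:atomic}
Fix $t,\delta,\epsilon$, and suppose $\lam\le n^{-\delta}$ and $n\ge n_0(t,\delta,\epsilon)$.
Given $E$, data $Y\in\R^E$ and a number $M\ge\max\{\|T\|_\pm,|Y|_\infty\}$, a deterministic polynomial-time algorithm returns $\hat T$ with $\|\hat T\|_\pm\le M$ and
\[
\frac1{n^t}\|\hat T-T\|_F^2\le4(\epsilon+\lam)M^2+4M\max_P\big|\E_\mu[(Y-T)*P]\big|,
\]
where $P$ ranges over rank-1 sign tensors.
\end{theorem}

\section{Poisson Tensor Regression}

For count data, \cite[Theorem 3.1]{hlrz} bounds the error of a maximum likelihood estimator over low-rank tensors, which is a nonconvex problem.
Theorem~\ref{thm:atomic} gives an efficient alternative at any fixed accuracy, and it allows the rates to vanish (proof in App.~\ref{pf:poisson}):

\begin{theorem}\label{thm:poisson}
Fix $t,r,\alpha,\delta,\epsilon$.
Suppose $\lam\le n^{-\delta}$ and $n$ is large enough.
Let $T$ have multilinear rank at most $r$ and entries in $[0,\alpha]$, and observe independent counts $X_e\sim\mathrm{Poisson}(T_e)$ for $e\in E$.
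A deterministic polynomial-time algorithm returns $\hat T$ such that $n^{-t}\|\hat T-T\|_F^2\le\epsilon$ with probability at least $1-2^{-n}$.
\end{theorem}

\section{Constraint Satisfaction}

Consider $n$ variables with values in $[q]$, and an arbitrary payoff $b_e:[q]^t\to[0,1]$ for each $e\in E\subseteq[n]^t$.
The value of an assignment $\sigma:[n]\to[q]$ is the average of $b_e(\sigma(e_1),\dots,\sigma(e_t))$ over $E$.
The gap alone yields an approximation scheme (proof in App.~\ref{pf:csp}):

\begin{theorem}\label{thm:csp}
Fix $t,q,\delta,\epsilon$.
There is a deterministic polynomial-time algorithm which, on every instance, either reports failure or outputs an assignment whose value is within $\epsilon$ of the optimum.
It never fails if $\lam\le n^{-\delta}$.
\end{theorem}

Since the output is correct whenever there is one, the algorithm also certifies an upper bound on the optimum.
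In particular, on such a hypergraph it strongly refutes every instance whose value is bounded away from $1$, without ever verifying the spectral gap.

\section{Conclusion}

We showed that the quantity governing the statistical error in \cite{harriszhu,hlrz} also governs what can be achieved in polynomial time, up to a factor $n^\delta$.
As far as the exponent is concerned, the spectral gap is the only property of a random pattern that is needed for efficient completion above $n^{t/2}$ entries.

Several limitations remain.
The order and rank are fixed, and the degree of the polynomial grows so quickly with $t$, $r$ and $1/\delta$ that the algorithm is of no practical use.
With Poisson noise we obtain any constant accuracy, but not the rate of the inefficient estimator in \cite{hlrz}.
Our results also say nothing about the very sparse patterns lifted from graphs in \cite{harriszhu,hlrz}, for which $\lam$ is large.

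The main open question is whether the factor $n^\delta$ can be removed, so that a small constant $\lam$ would suffice.
We also do not know whether a constant level of the sum-of-squares hierarchy achieves our guarantees.

\appendix
\section{Appendix}

\subsection{Notation and definitions}\label{sec:notation}

The symbols $\circ$ and $*$ denote outer and entrywise products, $\langle\cdot,\cdot\rangle$ is the unnormalized inner product, and $|\cdot|_p$ is the entrywise $\ell_p$ norm.
The spectral norm $\|S\|$ is the maximum of $\langle S,f_1\circ\cdots\circ f_t\rangle$ over $|f_i|_2=1$.
The vector $S(\cdot,f_2,\dots,f_t)$ has entries $\sum_{x_2,\dots,x_t}S_{x,x_2,\dots,x_t}\prod_{j\ge2}f_j(x_j)$.
We put $\|S\|_2^2=\av[S*S]=n^{-t}\|S\|_F^2$ and $\|S\|_E^2=\E_\mu[S*S]$.

A \textbf{rank-1 sign tensor} is an outer product of vectors in $\{\pm1\}^n$.
The convex hull of these tensors contains all outer products of vectors in $[-1,1]^n$, and it is the unit ball of the \textbf{atomic norm} $\|\cdot\|_\pm$.

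A tensor has \textbf{multilinear rank} at most $k$ if, for each $i$, its mode-$i$ fibers span a space of dimension at most $k$.
Expand such a tensor $S$ in orthonormal bases of these spaces.
There are at most $k^t$ terms, so \eqref{eq:mixing} and Cauchy--Schwarz give
\begin{equation}\label{eq:mixrank}
|\E_\mu S-\av S|\le\lam\,k^{t/2}\|S\|_2 .
\end{equation}
If $E\ne[n]^t$, then $T_H-|E|n^{-t}J$ has an entry of size at least $1/2$. Hence in this case
\begin{equation}\label{eq:lamlower}
\lam\ge\frac{n^{t/2}}{2|E|}\ge\frac12n^{-t/2}.
\end{equation}

Logarithms are natural, and we may assume $\delta\le1$ and $n\ge2$.
Inputs are rational, and running times are polynomial in $n$ and the input length, with degree depending on the fixed parameters.
We describe singular vectors and solutions of convex programs as if they were exact.
In every use, a sufficiently small inverse polynomial error in the objective and constraints is harmless.

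We use the matrix expander Chernoff bound \cite{glss} in the following form.
Take a regular graph whose transition matrix has second eigenvalue at most $\lambda_0<1$ in absolute value.
Attach to its vertices symmetric $d\times d$ matrices $F(v)$ with $\|F(v)\|\le1$ and mean zero.
For a stationary random walk $v_1,\dots,v_m$ and $0<\epsilon<1$,
\begin{equation}\label{eq:glss}
\P\Big(\Big\|\frac1m\sum_{j}F(v_j)\Big\|\ge\epsilon\Big)\le2d^2\exp\big(-c_0(1-\lambda_0)\epsilon^2m\big),
\end{equation}
where $c_0>0$ is absolute.
By symmetric dilation, this also applies to rectangular matrices.

\subsection{Proof of Theorem \ref{thm:hide}}\label{pf:hide}

Replace $\pi_i$ by the average of $\pi_i$, $\nu_i$ and the uniform distribution, and replace $K$ by $3^tK$.
Then \eqref{eq:spread} still holds, with $\pi_i\ge\nu_i/3$ and $\pi_i\ge1/(3n)$.
Put $\theta=\delta/t\le1/2$ and $\kappa=\log(4K)$.

\paragraph{Step 1: an information inequality.}
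Define $p$ by $1/p=1/2+\theta$.
Since $\pi_i\ge1/(3n)$, we have $\|f\|_{L^2(\pi_i)}\le(3n)^\theta\|f\|_{L^p(\pi_i)}$.
Hence the right side of \eqref{eq:spread} is at most $4K\prod_i\|f_i\|_{L^p(\pi_i)}$.
We pass to the entropic dual, as in \cite{cce}.
For a distribution $\rho\ll\nu$, take $f_i=(\rho_i/\pi_i)^{1/p}$.
The Gibbs variational principle gives
\[
\frac1p\sum_i\KL(\rho_i\|\pi_i)=\E_\rho\log\prod_if_i\le\KL(\rho\|\nu)+\log\E_\nu\prod_if_i\le\KL(\rho\|\nu)+\kappa .
\]
Let $X\sim\nu$ and let $U$ be any finite random variable.
Take $\rho$ to be the law of $X$ given $U$, and average.
As $\E\KL(\rho_i\|\pi_i)\ge I(X_i;U)$, we obtain
\begin{equation}\label{eq:info}
I(X;U)\ge\Big(\frac12+\theta\Big)\sum_iI(X_i;U)-\kappa .
\end{equation}

\paragraph{Step 2: channels.}
Let $\sW=(\sW_1,\dots,\sW_t)$ be a tuple of channels.
The channel $\sW_i$ maps $X_i$ to a random output $U_i$, and different channels use independent randomness.
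If $\sZ$ is another tuple, with outputs $U_i'$, define
\[
\Phi(\sW)=I(X;U_1,\dots,U_t),\qquad I(\sW)=\sum_iI(X_i;U_i),\qquad I(\sW,\sZ)=\sum_iI(X_i;U_i,U_i').
\]
Let $\cB\sW$ be the tuple whose $i$-th channel is the conditional law of $U_{-i}=(U_j)_{j\ne i}$ given $X_i$.
Write $\sW'\preceq\sW$ if the output of each $\sW'_i$ can be simulated from the output of $\sW_i$.
A \emph{mixture} of channels picks one of them at random and outputs its choice together with the result.
The quantities above are affine in each channel under mixtures.
Both $\cB$ and mixtures preserve $\preceq$.
We need three facts.
\begin{enumerate}
\item[(a)] If $\sW'\preceq\sW$, then $0\le I(\sW,\sZ)-I(\sW',\sZ)\le I(\sW)-I(\sW')$.
Indeed, let $V_i$ be the output of $\sW_i'$, simulated from $U_i$.
The two differences are the sums of $I(X_i;U_i\mid V_i,U_i')$ and of $I(X_i;U_i\mid V_i)$.
The former is at most the latter because $U_i'$ is independent of $(U_i,V_i)$ given $X_i$.
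\item[(b)] The difference between $\Phi(\sW)$ and the $i$-th summand of $I(\sW,\cB\sW)$ does not depend on $\sW_i$.
Indeed, that summand is $I(X_i;U_1,\dots,U_t)$, so by the chain rule the difference is $I(X;U_{-i})-I(X_i;U_{-i})$.
\item[(c)] $\Phi(\sW)\ge(\frac12+\theta)I(\sW,\cB\sW)-\kappa$. This is \eqref{eq:info}.
\end{enumerate}

\paragraph{Step 3: spatial coupling.}
Let $L$ and $D$ be integers to be chosen.
We define tuples $\sO^d_s$ for $s\in\R$ and integers $d\ge0$.
For $s<0$ they output nothing.
For $s>2L$, and also for $d=0$ and $s\ge0$, they output their input.
For $0\le s\le2L$, set
\[
\sO^{d+1}_s=\cB\sW^d_s,\qquad\text{where}\quad\sW^d_s=\frac12\int_{s-1}^{s+1}\sO^d_u\,du .
\]
The mixture is taken independently in each coordinate, and it defines $\sW_s^d$ for all real $s$.

These channels have a concrete description.
Take the full hypertree of depth $d$ with a root of mode $i$.
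Give the root position $s$, and give each child the position of its parent plus an independent uniform step in $[-1,1]$.
Stop each path from the root when it first leaves $[0,2L]$, or at depth $d$.
The $i$-th channel of $\sO_s^d$ outputs the set of stopping vertices with nonnegative position, together with their labels.
In particular, for fixed $d$ it is a mixture of finitely many fixed channels.

By induction on $d$, the tuple $\sO^d_s$ is increasing in $s$ and decreasing in $d$ for the order $\preceq$.
Put
\[
\Delta_d(s)=I(\sO_s^d)-I(\sO_s^{d+1})\ge0,\qquad\Delta_d=\int_0^{2L}\Delta_d(s)\,ds+\sum_{S=L+1}^{2L}\Delta_d(S).
\]
Telescoping gives $\sum_d\Delta_d\le3Lt\log n$.
Fix $d<D$ with $\Delta:=\Delta_d\le3Lt\log n/D$, and drop the superscript $d$.

Let $h(s)=I(\sO_{s+1},\sO_s)$.
This function is nondecreasing, vanishes for $s<-1$, and is at most $t\log n$.
The function $s\mapsto\Phi(\sW_s)$ is a polynomial in mixture weights that are Lipschitz in $s$.
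By (b), for almost every $s$,
\[
2\frac{d}{ds}\Phi(\sW_s)=I(\sO_{s+1},\cB\sW_s)-I(\sO_{s-1},\cB\sW_s).
\]
For $-1\le s<0$, the tuples $\sO_s$ and $\sO_{s-1}$ are trivial, so by (a) the right side is at most $I(\sO_{s+1})=h(s)-h(s-1)$.
For $0\le s\le2L$ we have $\cB\sW_s=\sO_s^{d+1}\preceq\sO_s$.
By (a) and the symmetry of $I(\cdot,\cdot)$, the right side is then at most $h(s)-h(s-1)+\Delta_d(s)$.
Since $\Phi(\sW_{-1})=0$, integration gives, for integers $S\in[L+1,2L]$,
\[
2\Phi(\sW_S)\le\int_{S-1}^Sh(s)\,ds+\Delta\le h(S)+\Delta .
\]
On the other hand $\sO_{S-1}\preceq\sW_S$, so (c) and (a) give
\[
2\Phi(\sW_S)\ge(1+2\theta)\,I(\sO_{S-1},\sO_S^{d+1})-2\kappa\ge(1+2\theta)\big(h(S-1)-\Delta\big)-2\kappa .
\]
Therefore $(1+2\theta)h(S-1)\le h(S)+3\Delta+2\kappa$.
Iterating from $S=2L$ down to $S=L+1$ yields
\[
I(\sO^D_L)\le I(\sO_L^d)\le h(L)\le(1+2\theta)^{-L}\,t\log n+\frac{3\Delta+2\kappa}{2\theta}.
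\]
Choose $L$, and then $D$, depending only on $t$ and $\theta$, so that
\begin{equation}\label{eq:smallinfo}
I(\sO_L^D)\le\frac{\theta}{10}\log n+\frac\kappa\theta .
\end{equation}

\paragraph{Step 4: the partition.}
Let $c_2,\dots,c_t$ be the children of the root of $\tau$.
Below each of them lies a full hypertree of depth $D$.
Run the stopped walk of Step 3 on it, starting from position $L$.
Put a leaf of $\tau$ in $B$ if its path stops at a negative position, and in $A$ otherwise.
Let $A_j$ and $B_j$ be the parts of $A$ and $B$ below $c_j$.

Every leaf in $A_j$ is equal to or lies below a vertex revealed by $\sO_L^D$.
After the reflection $s\mapsto2L-s$, the same holds for $B_j$.
By data processing, some outcome of the walks satisfies
\[
\sum_{j\ge2}\big[I(X_{c_j};X_{A_j})+I(X_{c_j};X_{B_j})\big]\le2I(\sO_L^D).
\]
Fix this outcome.
Let $p_j(a\mid x)=\P(X_{A_j}=a\mid X_{c_j}=x)$ and $p_j(a)=\P(X_{A_j}=a)$.
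Call a labeling \emph{bad} if $p_j(X_{A_j}\mid X_{c_j})>n^\theta p_j(X_{A_j})$ for some $j$, or if the analogous inequality holds for some $B_j$.
The logarithm of such a likelihood ratio has mean equal to the mutual information, and its negative part has mean at most $1$.
By \eqref{eq:smallinfo} and Markov's inequality, for $n\ge n_0$,
\[
\P(\text{bad})\le\frac15+\frac{2\kappa/\theta+2t}{\theta\log n}\le\frac14 .
\]

It remains to cross the root edge.
Put $q_j(a)=\sum_x\pi_j(x)p_j(a\mid x)\ge p_j(a)/3$ and
\[
\phi_{j,a}(x)=\frac{p_j(a\mid x)}{q_j(a)}\,\mathbf 1\{p_j(a\mid x)\le n^\theta p_j(a)\},
\]
where we set $p_j(\cdot\mid x)=p_j(\cdot)$ if $\nu_j(x)=0$.
Then $\|\phi_{j,a}\|_{L^1(\pi_j)}\le1$ and $\|\phi_{j,a}\|_{L^2(\pi_j)}^2\le3n^\theta$.
For $\Gamma\ge1$ and $a=(a_2,\dots,a_t)$, the set
\[
S_a=\{x:\P(X_o=x\mid X_A=a)>\Gamma\pi_1(x)\}
\]
has $\pi_1(S_a)\le1/\Gamma$.
By \eqref{eq:spread} and $\theta t=\delta$,
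\[
\P(X_o\in S_{X_A},\text{ not bad})\le\sum_a\prod_{j\ge2}q_j(a_j)\,\langle\nu,1_{S_a}\circ\phi_{2,a_2}\circ\cdots\circ\phi_{t,a_t}\rangle\le K\big(\Gamma^{-1}+3^{t/2}\Gamma^{-1/2}\big).
\]
The same bound holds for $B$.
Finally, $\P(\pi_1(X_o)>\Gamma\nu_1(X_o))\le1/\Gamma$.
Choose $\Gamma=\Gamma(t,K)$ so that these three bounds sum to at most $1/4$.
Then \eqref{eq:hide} holds with $\Lambda=\Gamma^2$ and probability at least $1/2$. \qed

\subsection{Proof of Theorem \ref{thm:list}}\label{pf:list}

If $|\nu|_1\le\eta$, output $\{0\}$.
If $|\nu|_1>2K$, then $\nu$ is not spread and we report failure.
Otherwise, after adjusting $K$ and $\eta$, we may assume that $\nu$ is a probability distribution.
For $n$ below any given constant we can enumerate $f_2,\dots,f_t$ on a grid, so assume that $n$ is large.

For $f_1,\dots,f_t\in[-1,1]^n$ and a labeled hypertree, define
\[
Z=f_1(X_o)\prod_{\text{edges }e}b(X_e)\prod_{\text{leaves }v}f_{i(v)}(X_v).
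\]

\begin{lemma}\label{lem:tree}
For every $D\ge1$ there is a hypertree $\tau$, with an even number $N$ of edges and all leaves at depth greater than $D$, such that for all $b,f_1,\dots,f_t$ as above and every distribution $\rho$,
\[
\E_{\rho^\tau}Z\ge\langle\rho*b,f_1\circ\cdots\circ f_t\rangle^N .
\]
\end{lemma}

\begin{proof}
Start with a single edge.
Repeatedly take a leaf $v$ of least depth, and glue a second copy of the current hypertree to it at $v$.
The copy of the root becomes a leaf of mode $1$.
The leaf $v$ disappears and all new leaves are deeper, so after finitely many steps all leaves have depth greater than $D$.

The probability of a labeling is $\prod_e\rho(x_e)/\prod_u\rho_{i(u)}(x_u)$, where $u$ ranges over the vertices lying in two edges.
Hence the two copies are independent and identically distributed given $X_v$.
Write $Z=f_{i(v)}(X_v)Z'$ before gluing.
After gluing, the mean of $Z$ is $\E\big[\E[Z'\mid X_v]^2\big]$, which is at least the square of the previous mean.
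The number of edges doubles as well.
\end{proof}

Fix this $\tau$ for the depth $D(t,\delta)$ of Theorem~\ref{thm:hide}.
We want to restrict $Z$ to the event \eqref{eq:hide}.
The difficulty is that $\E Z$ is small and could come entirely from the complement of that event.
The next lemma removes such correlations by reweighting the edges.
It is an energy increment argument in the spirit of \cite{fk,brs}.

\begin{lemma}\label{lem:reweight}
For every $\epsilon>0$ there is $s_*=s_*(\tau,\epsilon)$ with the following property.
Suppose that from each distribution $\rho\le3^{s_*}\nu$ we can compute, in polynomial time, a function $G_\rho$ from labelings of $\tau$ to $[0,1]$.
Then in polynomial time we can compute a family $\mathcal R$ of distributions $\rho\le3^{s_*}\nu$ such that, for all $f_1,\dots,f_t\in[-1,1]^n$, there is a random $\rho\in\mathcal R$ with
\[
\E\rho=\nu\qquad\text{and}\qquad\E\,\big|\Cov_{\rho^\tau}(G_\rho,Z)\big|\le\epsilon .
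\]
\end{lemma}

\begin{proof}
Number the non-leaf vertices $v_1,\dots,v_N=o$, with children before parents.
Let $e_k$ be the lower edge of $v_k$, and let $i_k=i(v_k)$.

\emph{Messages.}
Fix $\rho$, and let $X\sim\rho$ be a single edge.
For a leaf $u$ put $m_u=f_{i(u)}$.
Recursively define
\[
z_k(X)=b(X)\prod_{u\text{ child of }v_k}m_u(X_{i(u)}),\qquad m_k=m_{v_k}=\E_\rho[z_k\mid X_{i_k}].
\]
Also put $z_{N+1}(X)=f_1(X_1)m_N(X_1)$ and $m_{N+1}=\E_\rho z_{N+1}$.
Conditioning on $X_{i_{N+1}}$ will mean no conditioning.
All these functions are bounded by $1$.

\emph{Tests.}
On the labeled hypertree, let $\cF_k$ be generated by $X_o$ and the labels of $e_{k+1},\dots,e_N$, for $0\le k\le N$.
Let $\cF_{N+1}$ be trivial, and put $G_k=\E[G_\rho\mid\cF_k]$.
For $1\le k\le N$, the law of $X_{e_k}$ given $\cF_k$ is $\rho$ conditioned on the value $X_{v_k}$.
Integrating out the edges in order gives
\[
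\E[Z\mid\cF_{k-1}]-\E[Z\mid\cF_k]=Y_k\,\big(z_k(X_{e_k})-m_k(X_{v_k})\big),
\]
where $Y_k$ is $\cF_k$-measurable and $|Y_k|\le1$.
For $k=N+1$ the difference is $z_{N+1}-m_{N+1}$, and we set $Y_{N+1}=1$.
Hence
\begin{equation}\label{eq:cov}
\Cov_{\rho^\tau}(G_\rho,Z)=\sum_{k=1}^{N+1}\E\big[G_{k-1}Y_k(z_k-m_k)\big].
\end{equation}

For $k\le N$ write $G_{k-1}=G_{k-1}(X_{e_k},y)$, where $y$ lists the labels generating $\cF_k$.
Let $y_x(u)$ be the $u$-quantile, in lexicographic order, of the law of $y$ given $X_{v_k}=x$.
The \emph{tests} of $\rho$ at level $k$ are the functions
\[
\omega(X)=G_{k-1}\big(X,y_{X_{i_k}}(u)\big),\qquad0<u<1 .
\]
The only test at level $N+1$ is $\omega(X)=G_N(X_1)$.
The quantile functions have polynomially many jumps.
So there are polynomially many tests, and they can be computed without knowing $f_1,\dots,f_t$.

Condition the $k$-th term of \eqref{eq:cov} on $\cF_k$, use $|Y_k|\le1$, and generate $y$ from $X_{v_k}$ and a uniform $u$.
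This shows that
\begin{equation}\label{eq:defect}
|\Cov_{\rho^\tau}(G_\rho,Z)|\le(N+1)\max_{k,\omega}\E_\rho\big|\E_\rho[\omega\,(z_k-m_k)\mid X_{i_k}]\big|,
\end{equation}
where $\omega$ ranges over the tests at level $k$.

\emph{Refinements.}
Given a test $\omega$, draw a bit $\xi$ with $\P(\xi=1\mid X)=\frac14+\frac12\omega(X)$.
Call the two laws of $X$ given $\xi$ \emph{refinements} of $\rho$.
Both are at most $3\rho$.
Let $\mathcal R$ consist of all distributions reached from $\nu$ by at most $s_*$ refinements.

Now fix $f_1,\dots,f_t$.
Draw $X\sim\nu$, and then draw bits $\xi_1,\dots,\xi_{s_*}$ as follows.
Let $\rho^s$ be the law of $X$ given $\xi_1,\dots,\xi_s$, and draw $\xi_{s+1}$ using a test that attains the maximum in \eqref{eq:defect} for $\rho^s$.
Then $\rho^s\in\mathcal R$ and $\E\rho^s=\nu$.
Let $z_k^s$ and $m_k^s$ be the functions defined by $\rho^s$, evaluated at $X$.
Let $\cH_k^s$ be generated by $X_{i_k},\xi_1,\dots,\xi_s$.
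Then
\begin{equation}\label{eq:lip}
m_k^s=\E[z_k^s\mid\cH_k^s],\qquad\|z_k^s-z_k^{s'}\|_{L^2}\le t\max_{j<k}\|m_j^s-m_j^{s'}\|_{L^2}.
\end{equation}

We claim that for all $k$, $\gamma>0$ and $\ell\ge1$ there is a time interval $[s,s+\ell]$ on which each of $m_1,\dots,m_k$ has $L^2$-diameter at most $\gamma$, with $s+\ell$ bounded in terms of $t,k,\gamma,\ell$ only.
This is trivial for $k=0$.
For the induction step, take the interval given for $k-1$, $\gamma/(4t)$ and $\ell\lceil4/\gamma^2\rceil$.
Let $z$ be the value of $z_k^s$ at its left endpoint.
By \eqref{eq:lip}, throughout this interval $m_k^s$ is within $\gamma/4$ of the martingale $\E[z\mid\cH_k^s]$.
This martingale is bounded by $1$ and has orthogonal increments.
So on one of the $\lceil4/\gamma^2\rceil$ consecutive blocks of length $\ell$ its diameter is at most $\gamma/2$.
That block proves the claim.

Apply the claim with $k=N+1$ and $\ell=1$, and let $s_*$ be the resulting bound.
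At the time $s$ so obtained, \eqref{eq:lip} gives $\|\E[z_k^s\mid\cH_k^{s+1}]-m_k^s\|_{L^2}\le(t+1)\gamma$ for all $k$.
For the test $\omega$ used at time $s$,
\[
\big|\E[\omega\,(z_k^s-m_k^s)\mid\cH_k^s]\big|=2\big|\E[\xi_{s+1}(z_k^s-m_k^s)\mid\cH_k^s]\big|\le2\,\E\Big[\big|\E[z_k^s\mid\cH_k^{s+1}]-m_k^s\big|\ \Big|\ \cH_k^s\Big].
\]
Bounding the maximum over $k$ in \eqref{eq:defect} by a sum, we get $\E|\Cov|\le2(N+1)^2(t+1)\gamma$ for $\rho=\rho^s$.
Choose $\gamma$ to make this equal to $\epsilon$.
\end{proof}

\paragraph{The matrices.}
Put $c=\eta/2$ and $\epsilon=c^N/4$, and take $s_*$ from Lemma~\ref{lem:reweight}.
Let $\Lambda=\Lambda(t,3^{s_*}K)$.
There is no circularity, because $D$, and hence $\tau$, does not depend on $K$.
For each $\rho$ that arises, search the partitions of the leaves for one such that \eqref{eq:hide}, with $\rho$ in place of $\nu$, has probability at least $1/2$.
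Let $G_\rho$ be the indicator of that event.
If there is no such partition, report failure.
If $\nu$ is spread, then each $\rho$ is $(3^{s_*}K,\delta)$-spread, so Theorem~\ref{thm:hide} rules out failure.
The rest of the proof does not use spreadness.

For $\rho\in\mathcal R$ and $x\in[n]$, define a matrix $M_x$, indexed by the possible values of $X_A$ and $X_B$, by
\[
M_x(a,a')=\frac{\E_{\rho^\tau}\big[G_\rho\prod_eb(X_e)\,\mathbf 1\{X_A=a,X_B=a'\}\ \big|\ X_o=x\big]}{\sqrt{\P(X_A=a)\,\P(X_B=a')}} .
\]
Set $M_x=0$ if $\rho_1(x)=0$.
By Bayes' rule and \eqref{eq:hide}, $\P(G_\rho=1,X_A=a\mid X_o=x)\le\Lambda\P(X_A=a)$, and likewise for $B$.
So for any functions $\varphi$ and $\psi$, Cauchy--Schwarz gives
\[
\E\big[G_\rho\,|\varphi(X_A)\psi(X_B)|\ \big|\ X_o=x\big]\le\Lambda\,\big(\E\varphi(X_A)^2\ \E\psi(X_B)^2\big)^{1/2}.
\]
Hence $\|M_x\|\le\Lambda$.

Call $f_1\in[-1,1]^n$ \emph{active} if $\langle\nu*b,f_1\circ\cdots\circ f_t\rangle\ge c$ for some $f_2,\dots,f_t\in[-1,1]^n$.
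By Lemma~\ref{lem:tree},
\[
\E_{\rho^\tau}[G_\rho Z]\ge\tfrac12\langle\rho*b,f_1\circ\cdots\circ f_t\rangle^N-|\Cov_{\rho^\tau}(G_\rho,Z)| .
\]
Average over the random $\rho$ of Lemma~\ref{lem:reweight} and use Jensen's inequality.
For active $f_1$, some $\rho\in\mathcal R$ therefore has $\E_{\rho^\tau}[G_\rho Z]\ge\epsilon$.
The product over the leaves in $Z$ has the form $\varphi(X_A)\psi(X_B)$ with $|\varphi|,|\psi|\le1$.
Thus, for this $\rho$,
\begin{equation}\label{eq:signal}
\Big\|\sum_x\rho_1(x)f_1(x)M_x\Big\|\ge\epsilon .
\end{equation}

\paragraph{Guessing on a sample.}
For each $\rho\in\mathcal R$, take an explicit constant-degree expander of polynomial size.
Map its vertices to $[n]$ so that the image of the uniform distribution is within $\epsilon/(16\Lambda)$ of $\rho_1$ in $\ell_1$.
Fix a grid of mesh $\epsilon/(16\Lambda)$ in $[-1,1]$.
The matrices $M_x$ have polynomial size, so \eqref{eq:glss} applies with $m=O(\log n)$.
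It shows that for every $f_1$ there are a walk, with image $x_1,\dots,x_m$, and grid values $\sigma_1,\dots,\sigma_m$ such that
\[
\Big\|\frac1m\sum_j\sigma_jM_{x_j}-\sum_x\rho_1(x)f_1(x)M_x\Big\|\le\frac\epsilon4 .
\]
There are polynomially many choices of $\rho$, the walk and the grid values.
For each one, compute top unit singular vectors $\alpha,\beta$ of $\sum_j\sigma_jM_{x_j}$, and add the function
\[
\ell(x)=\frac{\rho_1(x)}{\nu_1(x)}\,\alpha^\top M_x\beta,
\]
defined on the support of $\nu_1$, to a list $\cL_0$.
Then $|\ell|\le3^{s_*}\Lambda$.
By \eqref{eq:signal}, every active $f_1$ has $\E_{\nu_1}[f_1\ell]\ge\epsilon/2$ for some $\ell\in\cL_0$.

\paragraph{From correlation to approximation.}
We use duality, as in \cite{gowers}.
Let $\mathcal C$ be the convex hull of $\pm(2/\epsilon)\cL_0$.
Given $f_2,\dots,f_t$, put $\phi=\E_\nu[b\prod_{j\ge2}f_j\mid X_1]$, so that $|\phi|\le1$ and $(\nu*b)(\cdot,f_2,\dots,f_t)=\nu_1*\phi$.
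Suppose the $L^1(\nu_1)$ distance from $\phi$ to $\mathcal C$ exceeds $c$.
Then some $f_1\in[-1,1]^n$ satisfies
\[
\E_{\nu_1}[f_1\phi]>c+\max_{g\in\mathcal C}\E_{\nu_1}[f_1g].
\]
This $f_1$ is active, so the maximum is at least $1$, which is impossible.

Thus $\phi$ is within $c$ of some $g\in\mathcal C$.
Sample $m'$ independent terms from a convex combination representing $g$ (Maurey's argument).
Their average is within $c$ of $g$ in $L^2(\nu_1)$ for some outcome, once $m'\ge(2\cdot3^{s_*}\Lambda/(\epsilon c))^2$.
We output $\nu_1*g'$ for every average $g'$ of $m'$ elements of $\pm(2/\epsilon)\cL_0$.
As $m'$ is a constant and $2c=\eta$, this proves the theorem. \qed

\subsection{Proof of Theorem \ref{thm:reg}}\label{pf:reg}

We first note that Theorem~\ref{thm:list} lets us maximize $\langle\nu*b',P\rangle$ over rank-1 sign tensors $P$ to within $2t\eta$, whenever $|b'|_\infty\le1$.
Compute a list $\cL_i$ for each mode, and try every $P=\sign(g_1)\circ\cdots\circ\sign(g_t)$ with $g_i\in\cL_i$.
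To see that this works, start from an optimal $f_1\circ\cdots\circ f_t$.
For $i=1,\dots,t$ in turn, replace $f_i$ by $\sign(g_i)$, where $g_i$ approximates the contraction against the other current factors.
Each replacement loses at most $2\eta$.

Let $k_0=\lceil8/\epsilon^2\rceil$ and $\nu=\mu+k_0n^{-t}J$.
If $\lam\le n^{-\delta}$, then $\nu$ is $(1+k_0,\delta)$-spread.
Start with $h=0$.
While $|h|_\infty\le k_0$, the functional $\E_\mu[b*P]-\av[h*P]$ has the form $\langle\nu*b',P\rangle$, and we maximize it to within $\epsilon/2$.
If the value found is below $\epsilon/2$, output $h$, which is then correct.
Otherwise add $(\epsilon/2)P$ to $h$ and repeat.
Report failure if a subroutine fails or if $k_0$ updates occur.

Each update increases $\Psi(h)=2\E_\mu[b*h]-\|h\|_2^2$ by at least $\epsilon^2/4$.
After $k$ updates, \eqref{eq:mixing} gives
\[
k\epsilon^2/4\le\Psi(h)\le1+\|h\|_E^2-\|h\|_2^2\le1+\lam(k\epsilon/2)^2 .
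\]
For $\lam\le n^{-\delta}$ and large $n$, this excludes $k=k_0$. \qed

\subsection{Proof of Theorem \ref{thm:main}}\label{pf:main}

Theorem~\ref{thm:list} has only constant accuracy.
We apply it to rescaled residuals, halving the error in each round.
A small residual can be concentrated on few slices, so we first reweight the pattern by the observed slice norms.
For a subspace $U\subseteq\R^n$, let $d_i(S,U)$ be the distance in $\|\cdot\|_2$ from $S$ to the tensors whose mode-$i$ fibers lie in $U$.

\begin{lemma}\label{lem:subspace}
Fix $t,k,\delta,\eta$.
There are $\xi>0$ and a polynomial-time algorithm which takes $E$, a number $M$ and $y\in\R^E$ with $\|y\|_E=1$, and lists subspaces of dimension at most $k^{t-1}$, with the following guarantee.
Suppose $R$ has multilinear rank at most $k$ and
\[
\|R\|_2\le2,\qquad|R|_\infty\le M,\qquad\|y-R\|_E\le\xi,\qquad\lam M\le\xi n^{-\delta}.
\]
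Then for each $i$ some listed $U$ has $d_i(R,U)\le\eta$.
\end{lemma}

\begin{proof}
We treat $i=1$.
Let $\xi=\gamma^2$ for a small $\gamma$ to be chosen.
Implied constants depend only on $t,k,\delta$.

\emph{Slice norms.}
Let $s_j(x)^2$ be the average of $R*R$ over the slice $\{e:e_j=x\}$, and put
\[
\hat s_j(x)^2=n\,\E_\mu[y_e^2\mathbf 1\{e_j=x\}],\qquad\tilde s_j(x)^2=n\,\E_\mu[R_e^2\mathbf 1\{e_j=x\}].
\]
The triangle inequality gives $\|\hat s_j-\tilde s_j\|_2\le\xi$.
Apply \eqref{eq:mixrank} to $R*R$ with its mode-$j$ slices multiplied by arbitrary signs.
This tensor has multilinear rank at most $k^2$, so
\[
\|\tilde s_j-s_j\|_2^2\le\av|\tilde s_j^2-s_j^2|\le2k^t\lam M=O(\gamma^2).
\]
Let $w_j(x)$ be the least power of two that is at least $\max\{1,\hat s_j(x)\}$.
Since $\|\hat s_j\|_2=1$, the vector $w_j$ takes $O(\log n)$ values, and
\begin{equation}\label{eq:w}
\|w_j\|_2^2\le8,\qquad\|(s_j-w_j)_+\|_2=O(\gamma).
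\end{equation}

\emph{Reweighting.}
Let $W=w_1\circ\cdots\circ w_t$ and $\Omega=\{W\le M/\gamma\}$.
The set $\Omega$ is a disjoint union of $O(\log^tn)$ product sets $Q$, on each of which every $w_j$ is constant.
Define
\[
\nu=\mu*W*W*1_\Omega,\qquad b_e=\frac{y_e}{W_e}\,\mathbf 1\{|y_e|\le W_e/\gamma\},
\]
with $b=0$ off $E$.
Let $\pi_j$ be proportional to $w_j^2$.
Applying \eqref{eq:mixing} on each $Q$ gives, for $f_j\ge0$,
\[
\langle\nu,f_1\circ\cdots\circ f_t\rangle\le8^t\prod_j\|f_j\|_{L^1(\pi_j)}+O(\log^tn)\,\frac{\lam M}{\gamma}\prod_j\|f_j\|_{L^2(\pi_j)} .
\]
So $\nu$ is $(K,\delta/2)$-spread with $K=K(t,\delta)$.
In particular $|\nu|_1\le2K$.

Let $P=f_1\circ\cdots\circ f_t$ with $f_j\in[-1,1]^n$, and put $F=W*P*1_\Omega$.
We have
\begin{align*}
|\langle\nu*b,P\rangle-\E_\mu[y*F]|&\le\E_\mu\big[|y_e|W_e\mathbf 1\{W_e<\gamma|y_e|\}\big]\le\gamma,\\
|\E_\mu[(y-R)*F]|&\le\xi\sqrt{2K},\\
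|\E_\mu[R*F]-\av[R*F]|&\le O(\log^tn)\,\lam M/\gamma=O(\gamma),\\
|\av[R*F]-\av[R*W*P]|&\le M\av[W*1_{\Omega^c}]\le\gamma\av[W*W]\le8^t\gamma .
\end{align*}
The third line is \eqref{eq:mixrank} on each $Q$.
Together these give $|\langle\nu*b,P\rangle-\av[R*W*P]|=O(\gamma)$.

\emph{Contractions.}
Write $R[u_2,\dots,u_t]=n^{1-t}R(\cdot,u_2,\dots,u_t)$, and let $\phi=R[w_2*f_2,\dots,w_t*f_t]$.
Run Theorem~\ref{thm:list} on $\nu$ and $\gamma b$ with accuracy $\gamma^2$, and multiply the listed vectors by $n/\gamma$.
(If it fails, list nothing.)
Since $f_1$ above is arbitrary, some listed $g$ has $\av|g-w_1*\phi|=O(\gamma)$.

Let $\hat\phi$ and $\bar\phi$ be obtained by clipping $g/w_1$ and $\phi$, respectively, to the range $\pm8^{t/2}w_1$.
Cauchy--Schwarz gives $|\phi|\le8^{t/2}s_1$, so $\|\phi-\bar\phi\|_2=O(\gamma)$ by \eqref{eq:w}.
Pointwise, $|\hat\phi-\bar\phi|^2\le2\cdot8^{t/2}|g-w_1\phi|$.
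Hence $\|\hat\phi-\phi\|_2=O(\sqrt\gamma)$.

Now let $u_2,\dots,u_t$ be any vectors with $\|u_j\|_2=1$, and let $L\ge1$.
The set $S_j=\{|u_j|>Lw_j\}$ has $\|w_j1_{S_j}\|_2\le1/L$.
By \eqref{eq:w}, the part of $R$ in the slices $S_j$ has norm $\|s_j1_{S_j}\|_2\le1/L+O(\gamma)$.
Setting each $u_j$ to zero on $S_j$ therefore changes $R[u_2,\dots,u_t]$ by $O(1/L+\gamma)$, and turns it into $L^{t-1}\phi$ for some $\phi$ as above.
So $R[u_2,\dots,u_t]$ is within $O(1/L+L^{t-1}\sqrt\gamma)$ of one of the computed vectors $L^{t-1}\hat\phi$.
Choose $L$, and then $\gamma$, to make this at most $\eta k^{-t/2}$.

Finally, expand $R=\sum R[u_2,\dots,u_t]\circ u_2\circ\cdots\circ u_t$, where each $u_j$ runs through an orthonormal basis of the mode-$j$ fiber space.
There are at most $k^{t-1}$ terms, and they are orthogonal in the last $t-1$ modes.
It suffices to list the spans of all $k^{t-1}$-tuples of computed vectors.
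\end{proof}

The next lemma turns approximate fiber spaces into a \emph{bounded} low-rank estimate.
Let $\cT$ be the set of tensors of multilinear rank at most $r$ with entries in $[-r^t,r^t]$.

\begin{lemma}\label{lem:round}
Let $T$ be as in Theorem~\ref{thm:main}.
Given subspaces $U_1,\dots,U_t$ of bounded dimension, we can list in polynomial time tensors in $\cT$, one of which satisfies
\[
\|S-T\|_2\le2t\max_id_i(T,U_i)+5tn^{-t}.
\]
\end{lemma}

\begin{proof}
For a core $C\in[-1,1]^{r\times\cdots\times r}$ and maps $v_i:[n]\to\R^r$, let $C(v_1,\dots,v_t)$ be the tensor with entries $\langle C,v_1(x_1)\circ\cdots\circ v_t(x_t)\rangle$.
In each mode, choose among the slices of $T$ a basis of maximal volume for their span.
By Cramer's rule, every slice is a combination of these with coefficients in $[-1,1]$.
Hence
\begin{equation}\label{eq:skeleton}
T=C(u_1,\dots,u_t),\qquad u_i(x)\in[-1,1]^r,
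\end{equation}
where $C$ is a subtensor of $T$, padded with zeros.

Round $C$ and the $u_i$ to a grid of inverse polynomial mesh, so that $T'=C(u_1,\dots,u_t)$ is within $n^{-t}$ of $T$.
Put $\Sigma(v)=\av_x v(x)v(x)^\top$ and $\Sigma_i=\Sigma(u_i)$.
There are only polynomially many possibilities for $C,\Sigma_1,\dots,\Sigma_t$, and we try them all.
The identity
\begin{equation}\label{eq:gram}
\|C(v_1,\dots,v_t)\|_2^2=\big\langle C,(\Sigma(v_1)\otimes\cdots\otimes\Sigma(v_t))\,C\big\rangle
\end{equation}
shows that this norm is monotone in each $\Sigma(v_j)$ for the semidefinite order.
It also shows that the seminorm $\|v\|_{(i)}=\|C(u_1,\dots,u_{i-1},v,u_{i+1},\dots,u_t)\|_2$ is determined by our guess.

Let $\rho=\max_id_i(T,U_i)$.
Projecting the $r$ columns of $u_i$ onto $U_i$ moves $u_i$ by $d_i(T',U_i)\le\rho+n^{-t}$ in $\|\cdot\|_{(i)}$.
In an orthonormal basis of $U_i$, the projection has boundedly many coordinates, all in $[-1,1]$.
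Guessing them on a fine grid gives $\tilde u_i$ with $\|\tilde u_i-u_i\|_{(i)}\le\rho+2n^{-t}$.
Let $\hat u_i$ solve the convex program
\[
\min_v\|v-\tilde u_i\|_{(i)}\quad\text{such that}\quad v(x)\in[-1,1]^r\text{ for all }x,\quad\Sigma(v)\preceq\Sigma_i ,
\]
and list $S=C(\hat u_1,\dots,\hat u_t)\in\cT$.
For the correct guess $u_i$ is feasible, so $\|\hat u_i-u_i\|_{(i)}\le2\rho+4n^{-t}$.
Replacing the factors one at a time and using the monotonicity in \eqref{eq:gram}, we get $\|S-T'\|_2\le t(2\rho+4n^{-t})$.
\end{proof}

We now prove the theorem.
If $E=[n]^t$, return $Y$.
Otherwise \eqref{eq:lamlower} holds.
Clip $Y$ to $[-1,1]$, which cannot increase $\zeta=\|Y-T\|_E$.
Put $\epsilon_0=n^\delta\lam+\zeta$.
It suffices to achieve $\|\hat T-T\|_2=O(\epsilon_0)$ and then replace $\delta$ by $\delta/2$.

For $S\in\cT$, the tensor $(T-S)*(T-S)$ has multilinear rank at most $4r^2$ and norm at most $2r^t\|T-S\|_2$.
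By \eqref{eq:mixrank}, $\big|\|T-S\|_E^2-\|T-S\|_2^2\big|=O(\lam)\|T-S\|_2$.
Hence, for a constant $C_0=C_0(t,r)$,
\begin{equation}\label{eq:rip}
\big|\|Y-S\|_E-\|T-S\|_2\big|\le C_0\epsilon_0\qquad\text{for all }S\in\cT .
\end{equation}

Start with $S=0$, and repeat the following round.
\begin{enumerate}
\item Put $\sigma=\|Y-S\|_E$, and stop if $\sigma\le n^{-t}$.
\item Run Lemma~\ref{lem:subspace} with $y=(Y-S)/\sigma$, $M=2r^t/\sigma$, $k=2r$ and $\eta=1/(8t)$.
\item For each choice of one listed subspace per mode, add to it the corresponding fiber space of $S$, and run Lemma~\ref{lem:round}.
\item Among $S$ and all tensors produced, keep one that is closest to $Y$ in $\|\cdot\|_E$.
\end{enumerate}
The value of $\sigma$ starts at most $1$ and never increases.
Suppose $\sigma\ge C_1\epsilon_0$ for a large constant $C_1$.
By \eqref{eq:rip}, the tensor $R=(T-S)/\sigma$ then satisfies all the hypotheses of Lemma~\ref{lem:subspace}.
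So some choice in step 3 has $d_i(T,U_i)\le\eta\sigma$ for every $i$, and some candidate $S'$ has $\|S'-T\|_2\le\sigma/4+5tn^{-t}$.
By \eqref{eq:rip} and \eqref{eq:lamlower},
\[
\|Y-S'\|_E\le\sigma/4+O(\epsilon_0)\le\sigma/2 .
\]
Since $\epsilon_0\ge n^{-t/2}/2$, after $O(t\log n)$ rounds we have $\sigma\le C_1\epsilon_0$.
Return the current $S$.
By \eqref{eq:rip}, $\|S-T\|_2\le(C_0+C_1)\epsilon_0$. \qed

\subsection{Proof of Theorem \ref{thm:atomic}}\label{pf:atomic}

Scale so that $M=1$, and let $\|S\|_\square=\max_P|\av[S*P]|$ over rank-1 sign tensors $P$.
Let $h$ be given by Theorem~\ref{thm:reg} with $b=Y$.
By \eqref{eq:mixing} and $\|T\|_\pm\le1$, we have $|\E_\mu[T*P]-\av[T*P]|\le\lam$.
Therefore
\[
\|h-T\|_\square\le\epsilon+\lam+\max_P|\E_\mu[(Y-T)*P]| .
\]
The sign vectors in $h$ partition each mode into boundedly many cells.
Averaging over products of cells fixes $h$ and is self-adjoint.
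It maps each rank-1 sign tensor into the convex hull of the cellwise constant ones.
So it increases neither $\|\cdot\|_\pm$ nor $\|\cdot\|_\square$, and on cellwise constant tensors both norms are determined by the cellwise constant sign tensors.

Let $\hat T$ minimize $\|\hat T-h\|_\square$ among cellwise constant tensors with $\|\hat T\|_\pm\le1$.
This is a linear program of constant size.
The cellwise average of $T$ is feasible, so $\|\hat T-h\|_\square\le\|T-h\|_\square$.
We conclude that
\[
\|\hat T-T\|_2^2\le\|\hat T-T\|_\pm\,\|\hat T-T\|_\square\le4\|h-T\|_\square ,
\]
which is the claimed bound. \qed

\subsection{Proof of Theorem \ref{thm:poisson}}\label{pf:poisson}

By \eqref{eq:skeleton}, $\|T\|_\pm\le r^t\alpha$.
Take a large constant $M\ge r^t\alpha$ and put $Y_e=\min\{X_e,M\}$.
Then $|\E Y_e-T_e|\le\E X_e^3/M^2=O_\alpha(M^{-2})$.
By Hoeffding's inequality and a union bound, $\max_P|\E_\mu[(Y-\E Y)*P]|\le M^{-2}$ except with probability $2^{tn+1}\exp(-2|E|M^{-6})$.
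Either $E=[n]^t$ or \eqref{eq:lamlower} applies, and in both cases $|E|\ge n^{1+\delta}/2$.
So this probability is below $2^{-n}$ for large $n$.
Theorem~\ref{thm:atomic}, with accuracy $M^{-3}$, now gives mean squared error $O_\alpha(1/M)+4\lam M^2$.
This is at most $\epsilon$ once $M$, and then $n$, is large. \qed

\subsection{Proof of Theorem \ref{thm:csp}}\label{pf:csp}

For bounded $n$, try all assignments.
Otherwise, for each $a\in[q]^t$ apply Theorem~\ref{thm:reg} to $e\mapsto b_e(a)$ with accuracy $\epsilon/(2q^t)$, obtaining $h_a$.
Report failure if any call fails.
For an assignment $\sigma$, the tensor $P_{\sigma,a}=1_{\sigma^{-1}(a_1)}\circ\cdots\circ1_{\sigma^{-1}(a_t)}$ is a convex combination of rank-1 sign tensors.
So the value of $\sigma$ is within $\epsilon/2$ of $\sum_a\av[h_a*P_{\sigma,a}]$.

The sign vectors occurring in the $h_a$ partition $[n]$ into boundedly many cells.
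The last sum depends only on how many variables in each cell receive each value.
There are polynomially many such counts.
We try them all and return an assignment with the best counts. \qed

\end{document}
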